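\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\sS}{\mathsf{S}}
\newcommand{\mX}{\mathcal{X}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}

\title{A short proof of the convergence of nonlinear importance sampling\\ for Bayesian inference in state-space models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the approximation of the posterior distribution of the parameters of a state-space model by nonlinear importance sampling (NIS). In this method each of $M$ importance weights is estimated by a particle filter, and the $M_T$ largest weights are then clipped. Koblents and M\'{\i}guez stated that the resulting errors are almost surely of order $M^{-\frac12+\epsilon}$. The existing proofs treat the numerator and the denominator of the estimator separately, and account in each for sampling, filtering and clipping errors. We replace these decompositions by one tail bound for one sum of independent variables. The proof is self-contained, allows any number of particles, and also gives an explicit finite-sample bound. The hypothesis $M_T\le M$ printed in the original statement has to be read as $M_T\le\sqrt M$, which is what the original proof uses. We prove the theorem for $M_T\le M^{\frac12+\epsilon}$ and show that no larger exponent is possible.
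\end{abstract}

\section{Introduction}

The likelihood of the parameters of a state-space model, such as a stochastic kinetic model observed in noise, is seldom available in closed form. It can be estimated by a particle filter \citep{Gordon1993}, and the estimates can be used to compute importance weights (IWs). These weights tend to be very uneven. The nonlinear population Monte Carlo algorithm \citep{Koblents2015} therefore clips the largest ones, which produces transformed IWs (TIWs). One iteration of that algorithm is called nonlinear importance sampling (NIS).

The main theorem of \citet[Theorem 1]{Koblents2014} concerns NIS with $M$ samples and $J\ge M$ particles per filter. It asserts that integrals of bounded functions are approximated with errors of order $M^{-\frac12+\epsilon}$ almost surely (a.s.), with either IWs or TIWs. The argument there goes through $L_p$ bounds for particle filters and an estimate of the likelihood error that is uniform over the parameter space.

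A shorter route was found by \citet{Marino2015} and refined by \citet{Miguez2018}. They use the unbiasedness of the likelihood estimate \citep{DelMoral2004}, which also removes the condition $J\ge M$. The proof of \citet[Theorem 1]{Miguez2018} is the simplest we know of, and it is the closest to ours. For weights that are not clipped, unbiasedness had been exploited in the same way by \citet{Tran2013}.

In this paper we give a simpler proof. A weighted mean of numbers $f_i$, with weights $w_i$, is at most $c$ exactly when $\sum_i w_i(f_i-c)\le0$. We take $c$ slightly above the true integral. The terms of the sum are then independent with negative mean, so with high probability the sum is negative by a margin that clipping cannot use up. The normalizing sum of the weights never has to be estimated, and neither does the error of any particle filter.

The ingredients are classical. Locating an estimator through the sign of its estimating equation is a standard device for M-estimators \citep{Huber1964}, and \citet{Catoni2012} combines it with exponential bounds. The use of unbiasedness comes from the papers just cited, and the bound on the mass removed by clipping is in \citet{Koblents2014}. Exponential bounds for self-normalized estimators without clipping are also known; see \citet[Lemma 4]{Douc2011}, where numerator and denominator are controlled separately. Our contribution is to observe that the sign argument deals with normalization, random weights and clipping in a single step.

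Sections \ref{sModel} and \ref{sNIS} describe the model and the algorithm. Section \ref{sAnalysis} contains the whole proof, followed by two complements on the roles of $J$ and $M_T$. These are proved in the appendices. Section \ref{sConclusion} concludes.

\section{Bayesian inference for state-space models}\label{sModel}

\subsection{State-space models}

All sets, functions and kernels are taken to be measurable. We write $(f,\alpha)$ for the integral of $f$ with respect to a measure or density $\alpha$, and $B(\sS)$ for the set of bounded real functions on $\sS$, with supremum norm $\|\cdot\|_\infty$.

The parameter $\theta\in\sS\subseteq\mathbb{R}^{d_\theta}$ has prior density $m_0$. Given $\theta$, the state $(X_n)_{n\ge0}$ is a Markov chain on $\mX\subseteq\mathbb{R}^{d_x}$ with initial law $\tau_0$ and kernels $\tau_{n,\theta}$. We put $\tau_{n,\theta}h(x)=\int h(x')\,\tau_{n,\theta}(dx'|x)$. The observations $y_1,\dots,y_N$ are fixed, and $u_n(x)>0$ is the density of $y_n$ given $X_n=x$.

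Let $\xi_{n,\theta}$ be the law of $X_n$ given $\theta$ and $y_1,\dots,y_{n-1}$. Thus $(h,\xi_{1,\theta})=(\tau_{1,\theta}h,\tau_0)$ and $\xi_{n+1,\theta}=\Phi_{n,\theta}(\xi_{n,\theta})$, where, for a probability measure $\alpha$ on $\mX$,
\begin{equation}\label{eqPhi}
(h,\Phi_{n,\theta}(\alpha))=\frac{(u_n\,\tau_{n+1,\theta}h,\alpha)}{(u_n,\alpha)},\qquad h\in B(\mX).
\end{equation}
Set $\lambda_n(\theta)=\prod_{k=1}^n(u_k,\xi_{k,\theta})$, with $\lambda_0=1$. The likelihood of $\theta$ is $\lambda_N(\theta)$, and the target is the posterior density
\[
\pi(\theta)\propto\lambda_N(\theta)\,m_0(\theta).
\]

\subsection{Particle approximation of the likelihood}\label{sPF}

The standard particle filter with $J$ particles generates empirical measures $\xi^J_{n,\theta}=\frac1J\sum_{j=1}^J\delta_{x_n^{(j)}}$. The particles $x_1^{(j)}$ are independent and identically distributed (i.i.d.) with law $\xi_{1,\theta}$. Given the $\sigma$-algebra $\mF_n$ generated by the particles of times $1,\dots,n$, the particles $x_{n+1}^{(j)}$ are i.i.d.\ with law $\Phi_{n,\theta}(\xi^J_{n,\theta})$. This is multinomial resampling with weights proportional to $u_n$, followed by a move according to $\tau_{n+1,\theta}$. The likelihood estimate is $\lambda_N^J(\theta)$, where
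\[
\lambda^J_n(\theta)=\prod_{k=1}^n(u_k,\xi^J_{k,\theta}),\qquad\lambda_0^J=1.
\]

\section{Nonlinear importance sampling for state-space models}\label{sNIS}

Given a proposal density $q$ on $\sS$ and a clipping parameter $M_T\in\{1,\dots,M\}$, the NIS scheme has four steps.
\begin{enumerate}
\item Draw $\theta^{(1)},\dots,\theta^{(M)}$ i.i.d.\ from $q$.
\item Independently for each $i$, run a particle filter with parameter $\theta^{(i)}$ and compute the IW
\[
w^{(i)}\propto\lambda_N^J(\theta^{(i)})\,m_0(\theta^{(i)})/q(\theta^{(i)}).
\]
\item Compute the TIWs $\bar w^{(i)}=\min\{w^{(i)},T\}$, where $T$ is the $M_T$-th largest IW.
\item Form the random probability measures
\[
\pi^{M,J}=\frac{\sum_i w^{(i)}\delta_{\theta^{(i)}}}{\sum_i w^{(i)}},\qquad
\bar\pi^{M,J}=\frac{\sum_i\bar w^{(i)}\delta_{\theta^{(i)}}}{\sum_i\bar w^{(i)}}.
\]
\end{enumerate}
Step 3 is the clipping transformation assumed by \citet{Koblents2014}. The runs for different values of $M$ are defined on one probability space, and they may depend on each other in any way.

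\section{Convergence analysis of NIS with approximate weights}\label{sAnalysis}

\subsection{Scope of the argument}

The proof of \citet{Miguez2018} first uses an identity for ratios to reduce the error to two unnormalized errors, for the test functions $f$ and $1$. Each is split into three terms, due to clipping, filtering and sampling. The filtering and sampling terms are bounded in $L_p$ for every $p$ by a moment inequality for independent sums. These bounds are converted into a.s.\ rates by \citet[Lemma 4.1]{Crisan2014}. The moment inequality, the conversion lemma and unbiasedness are all used there without proof.

We need neither decomposition, no $L_p$ inequality and no conversion lemma. Lemma \ref{lmSign} takes the place of all of them. The two classical facts that we do use, a tail bound and unbiasedness, are proved in full below.

\subsection{Notation and assumptions}

We make two assumptions.
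\begin{itemize}
\item[A1] The functions $u_1,\dots,u_N$ are positive and bounded on $\mX$.
\item[A2] The ratio $m_0/q$ is positive and bounded on $\sS$.
\end{itemize}
\citet{Koblents2014} also require that $\sS$ be compact and that all these functions be bounded away from zero.

Multiplying $u_n$ by a positive constant does not affect the filters, $\pi$, $\pi^{M,J}$ or $\bar\pi^{M,J}$. We therefore take $\|u_n\|_\infty=1$, and we fix the constant in step 2 by setting
\[
r=\frac{m_0/q}{\|m_0/q\|_\infty},\qquad w^{(i)}=r(\theta^{(i)})\,\lambda_N^J(\theta^{(i)})\in(0,1].
\]
The exact weight function $g=r\lambda_N$ also has values in $(0,1]$. Since $gq\propto\pi$,
\begin{equation}\label{eqRho}
(fg,q)=\rho\,(f,\pi)\quad\text{for all }f\in B(\sS),\qquad\text{where }\rho=(g,q)>0.
\end{equation}

We use a weak form of the inequality of \citet{Hoeffding1963}. If $Z_1,\dots,Z_m$ are i.i.d.\ with values in an interval of length $1$, then for $s>0$
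\begin{equation}\label{eqTail}
\mbP\Big(\sum_{i=1}^m Z_i>m\,\mbE Z_1+s\Big)\le e^{-s^2/(4m)}.
\end{equation}
Indeed, the event is empty if $s>m$. Otherwise let $t=s/(2m)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mbE\,e^{t(Z_1-\mbE Z_1)}\le1+t^2\le e^{t^2}$. Markov's inequality bounds the probability by $e^{mt^2-ts}$, which is \eqref{eqTail}.

\subsection{Error bounds for perturbed weights}

The next lemma says that, with high probability, a correctly weighted sample stays accurate under every small change of its weights.

\begin{lemma}\label{lmSign}
Let $(\theta^{(i)},v^{(i)})$, $i=1,\dots,M$, be i.i.d.\ pairs in $\sS\times[0,1]$ such that
\begin{equation}\label{eqProper}
\mbE\big[v^{(1)}b(\theta^{(1)})\big]=\rho\,(b,\pi)\quad\text{for all }b\in B(\sS).
\end{equation}
Fix $f:\sS\to[0,1]$ and $d,s>0$. On an event of probability at least $1-2e^{-s^2/(4M)}$, every choice of positive numbers $\tilde v^{(i)}$ with $\sum_i|\tilde v^{(i)}-v^{(i)}|\le d$ satisfies
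\[
\left|\frac{\sum_i\tilde v^{(i)}f(\theta^{(i)})}{\sum_i\tilde v^{(i)}}-(f,\pi)\right|\le\frac{d+s}{\rho M}.
\]
\end{lemma}

\begin{proof}
Let $c=(f,\pi)+\frac{d+s}{\rho M}$. We show that the weighted mean is at most $c$. This is trivial if $c\ge1$, so suppose $c<1$. The variables $Z_i=v^{(i)}(f(\theta^{(i)})-c)$ are i.i.d.\ in $[-c,1-c]$, and $M\,\mbE Z_1=-d-s$ by \eqref{eqProper}. By \eqref{eqTail}, $\sum_iZ_i\le-d$ with probability at least $1-e^{-s^2/(4M)}$. On this event, since $|f-c|\le1$,
\[
\sum_i\tilde v^{(i)}\big(f(\theta^{(i)})-c\big)\le\sum_iZ_i+d\le0,
\]
as required. The same argument for $1-f$ gives the lower bound.
\end{proof}

\subsection{Weights computed by particle filtering}

The following fact and its martingale proof are standard \citep[Section 7.4]{DelMoral2004}.

\begin{lemma}\label{lmUnbiased}
Under A1, $\mbE[\lambda_N^J(\theta)]=\lambda_N(\theta)$ for every $\theta\in\sS$ and $J\ge1$.
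\end{lemma}

\begin{proof}
We omit $\theta$ from the notation. Define $h_N=u_N$ and $h_n=u_n\,\tau_{n+1}h_{n+1}$ for $1\le n<N$. By \eqref{eqPhi}, every probability measure $\alpha$ satisfies
\[
(u_n,\alpha)\,(h_{n+1},\Phi_n(\alpha))=(h_n,\alpha).
\]
With $\alpha=\xi_n$, this shows that $\lambda_{n-1}\cdot(h_n,\xi_n)$ does not depend on $n$, so $(h_1,\xi_1)=\lambda_N$. With $\alpha=\xi_n^J$, it shows that the variables $L_n=\lambda^J_{n-1}\cdot(h_n,\xi^J_n)$ satisfy
\begin{equation}\label{eqMart}
\mbE[L_{n+1}\mid\mF_n]=\lambda_n^J\cdot(h_{n+1},\Phi_n(\xi^J_n))=L_n.
\end{equation}
Hence $\mbE\lambda_N^J=\mbE L_N=\mbE L_1=(h_1,\xi_1)=\lambda_N$.
\end{proof}

\subsection{Convergence of the NIS scheme}

For $f\in B(\sS)$, denote the larger of the two approximation errors by
\[
e^{M,J}(f)=\max\big\{|(f,\pi^{M,J})-(f,\pi)|,\ |(f,\bar\pi^{M,J})-(f,\pi)|\big\}.
\]

\begin{theorem}\label{thMain}
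Assume A1 and A2, and let $f\in B(\sS)$. For all $J\ge1$, $1\le M_T\le M$ and $s>0$,
\begin{equation}\label{eqFinite}
\mbP\left(e^{M,J}(f)>2\|f\|_\infty\frac{M_T+s}{\rho M}\right)\le2e^{-s^2/(4M)}.
\end{equation}
Moreover, let $0<\epsilon<\frac12$ and let $J=J(M)\ge1$ be any sequence. There is a positive, a.s.\ finite random variable $W_{f,\epsilon}$ such that
\begin{equation}\label{eqRate}
e^{M,J}(f)\le\frac{W_{f,\epsilon}}{M^{\frac12-\epsilon}}\qquad\text{for all }M\ge1\text{ and all }M_T\le M^{\frac12+\epsilon}.
\end{equation}
In particular, if $M_T\le\sqrt M$, then the rate holds for every $\epsilon\in(0,\frac12)$, and
\[
\lim_{M\to\infty}(f,\pi^{M,J})=\lim_{M\to\infty}(f,\bar\pi^{M,J})=(f,\pi)\quad\text{a.s.}
\]
\end{theorem}

\begin{proof}
The case $f=0$ is trivial. Otherwise, replacing $f$ by $(f+\|f\|_\infty)/(2\|f\|_\infty)$ divides the errors by $2\|f\|_\infty$. It is thus enough to treat $0\le f\le1$, with the factor $2\|f\|_\infty$ removed from \eqref{eqFinite}.

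The pairs $(\theta^{(i)},w^{(i)})$ are i.i.d. Conditioning on $\theta^{(1)}$, Lemma \ref{lmUnbiased} and \eqref{eqRho} give $\mbE[w^{(1)}b(\theta^{(1)})]=(bg,q)=\rho\,(b,\pi)$, which is \eqref{eqProper}. Clipping changes at most $M_T$ weights, each by at most $1$, so
\begin{equation}\label{eqClip}
\sum_i|\bar w^{(i)}-w^{(i)}|\le M_T.
\end{equation}
Lemma \ref{lmSign} with $v=w$ therefore covers both $\tilde v=w$ and $\tilde v=\bar w$ whenever $d\ge M_T$. The choice $d=M_T$ gives \eqref{eqFinite}.

Now choose $d=s=M^{\frac12+\epsilon}$. The failure probabilities $2e^{-M^{2\epsilon}/4}$ are summable. By the Borel--Cantelli lemma there is an a.s.\ finite $M_0$ such that $e^{M,J}(f)\le(2/\rho)M^{-\frac12+\epsilon}$ for all $M\ge M_0$ and $M_T\le M^{\frac12+\epsilon}$. For $M<M_0$ the error is at most $1$. Hence \eqref{eqRate} holds with $W_{f,\epsilon}=\max\{2/\rho,\sqrt{M_0}\}$.
\end{proof}

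Taking $J(M)\ge M$ and $M_T\le\sqrt M$ gives both inequalities and both limits of \citet[Theorem 1]{Koblents2014}.

\subsection{The number of particles and the clipping parameter}

The two results of this section are not used in the proof above. They settle how Theorem \ref{thMain} compares with the original statement.

First, Theorem \ref{thMain} uses independent filters, and $W_{f,\epsilon}$ is attached to a given sequence $J(M)$. The original statement can also be read more strongly, as allowing the filters to share random numbers and as providing one variable for all $J\ge M$. The same tools give this version.

\begin{proposition}\label{prDependent}
Assume A1 and A2. For each $M$, draw $\theta^{(1)},\dots,\theta^{(M)}$ i.i.d.\ from $q$. For each $i\le M$ and $J\ge M$, run a filter whose conditional law given $\theta^{(i)}$ is that of Section \ref{sPF}. The dependence between the filters is arbitrary. Then, for every $f\in B(\sS)$ and $0<\epsilon<\frac12$, a single positive, a.s.\ finite random variable $W_{f,\epsilon}$ satisfies \eqref{eqRate} for all $J\ge M$ simultaneously.
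\end{proposition}

The proof is in Appendix \ref{apDependent}.

Second, \citet[Theorem 1]{Koblents2014} is printed with the hypothesis $M_T\le M$. This is evidently a misprint: its proof applies their Lemma 1, which requires $M_T\le\sqrt M$, and the later versions \citep{Marino2015,Miguez2018} assume that bound. The claims about $\pi^{M,J}$ do not involve $M_T$, so Theorem \ref{thMain} proves them as printed. The claims about $\bar\pi^{M,J}$ are false under the printed hypothesis, and the exponent $\frac12+\epsilon$ in our condition on $M_T$ cannot be raised.

\begin{proposition}\label{prSharp}
Let $0<\epsilon<\frac12$ and $\frac12+\epsilon<\beta<1$. There is a model with $\sS$ compact, $N=1$, $m_0=q$ and $\frac12\le u_1\le1$, and a function $f\in B(\sS)$, such that for every sequence $J(M)$:
\begin{itemize}
\item[(i)] if $M_T=M-1$, then $(f,\bar\pi^{M,J})$ converges in probability to a limit different from $(f,\pi)$;
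\item[(ii)] if $M_T=\lfloor M^\beta\rfloor$, then $M^{\frac12-\epsilon}\,|(f,\bar\pi^{M,J})-(f,\pi)|\to\infty$ in probability.
\end{itemize}
\end{proposition}

The proof is in Appendix \ref{apSharp}.

\section{Conclusion}\label{sConclusion}

We have obtained the a.s.\ convergence rate of NIS with particle-filter weights from the sign of one sum of bounded i.i.d.\ variables. The proof uses only that the weight estimates are bounded and unbiased, and that clipping changes them by a total of at most $M_T$. It therefore applies to other positive, bounded and unbiased likelihood estimates, and to any other transformation into positive weights that satisfies \eqref{eqClip}. Like the original theorem, it concerns one importance sampling step with a fixed proposal and a fixed observation record. The constant $1/\rho$ may grow exponentially with the length of that record.

\appendix

\section{Proof of Proposition \ref{prDependent}}\label{apDependent}

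As before, we may assume $0\le f\le1$. Fix $\theta$ and use the notation of the proof of Lemma \ref{lmUnbiased}, with $L_0=\lambda_N$ and $\mF_0$ trivial. Given $\mF_{n-1}$, the variable $L_n$ is the average of the $J$ i.i.d.\ variables $\lambda^J_{n-1}h_n(x_n^{(j)})\in[0,1]$. Their conditional mean is $L_{n-1}$, by \eqref{eqMart} if $n\ge2$ and because $(h_1,\xi_1)=\lambda_N$ if $n=1$. Applying \eqref{eqTail} conditionally, with both signs and $s=J^{\frac12+\epsilon}$, gives
\[
\mbP\big(|L_n-L_{n-1}|>J^{-\frac12+\epsilon}\big)\le2e^{-J^{2\epsilon}/4},\qquad n=1,\dots,N.
\]
We have $L_N-L_0=\lambda_N^J-\lambda_N$ and $r\le1$. A union bound over $n$ and integration over $\theta^{(i)}$ thus yield, for each triple $i\le M\le J$,
\[
\mbP\big(|w^{(i)}-g(\theta^{(i)})|>NJ^{-\frac12+\epsilon}\big)\le2Ne^{-J^{2\epsilon}/4}.
\]
There are at most $J^2$ triples with a given $J$, so these probabilities have a finite sum. By the Borel--Cantelli lemma and \eqref{eqClip}, the following holds a.s.\ for all large $M$, all $J\ge M$ and all $M_T\le M^{\frac12+\epsilon}$: both $\tilde v=w$ and $\tilde v=\bar w$ satisfy
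\[
\sum_i|\tilde v^{(i)}-g(\theta^{(i)})|\le M_T+NMJ^{-\frac12+\epsilon}\le(N+1)M^{\frac12+\epsilon}.
\]

Apply Lemma \ref{lmSign} with $v^{(i)}=g(\theta^{(i)})$, $d=(N+1)M^{\frac12+\epsilon}$ and $s=M^{\frac12+\epsilon}$. Condition \eqref{eqProper} is \eqref{eqRho}, and the event of the lemma does not involve the filters. By the Borel--Cantelli lemma, this event a.s.\ occurs for all large $M$. Hence there is an a.s.\ finite $M_0$ such that
\[
e^{M,J}(f)\le\frac{N+2}{\rho\,M^{\frac12-\epsilon}}\qquad\text{whenever }J\ge M\ge M_0\text{ and }M_T\le M^{\frac12+\epsilon}.
\]
We take $W_{f,\epsilon}=\max\{(N+2)/\rho,\sqrt{M_0}\}$. \qed

\section{Proof of Proposition \ref{prSharp}}\label{apSharp}

Since $1-\beta<\frac12-\epsilon$, we can choose $\gamma>0$ with $(1-\beta)(1+\gamma)<\frac12-\epsilon$. Let $\sS=\mX=[0,1]$, $m_0=q=1$ and $X_1=\theta$. Given $X_1=x$, let the observation be exponential with rate $1-x^\gamma/2$, and take $y_1=0$. Then $u_1(x)=1-x^\gamma/2$, and $w^{(i)}=u_1(\theta^{(i)})$ for every $J$. Let $f$ be the indicator function of $(\frac12,1]$. Since $u_1$ is positive and strictly decreasing, $0<(f,\pi)<\frac12$.

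(i) All TIWs lie in $[\frac12,1]$, and all but at most one are equal. Therefore $(f,\bar\pi^{M,J})=\frac1M\sum_if(\theta^{(i)})+O(1/M)$, which tends to $\frac12$ in probability.

(ii) Put $\eta=M_T/M$, so that $\eta\to0$ and $M\eta\to\infty$. By Chebyshev's inequality for binomial counts, the following three statements hold with probability tending to $1$:
\begin{itemize}
\item at least $M_T/8$ samples lie in $[0,\eta/4]$;
\item fewer than $M_T$ samples lie in $[0,\eta/2]$;
\item at least $M_T$ samples lie in $[0,\frac12]$.
\end{itemize}
On this event the threshold satisfies $u_1(\frac12)\le T\le u_1(\eta/2)$. Clipping then leaves unchanged every weight with $f(\theta^{(i)})=1$, and it removes a total mass
\[
\Delta\ge\frac{M_T}{8}\big(u_1(\eta/4)-u_1(\eta/2)\big)=\kappa M\eta^{1+\gamma},\qquad\kappa=\frac{2^{-\gamma}-4^{-\gamma}}{16}>0.
\]
As $\sum_i\bar w^{(i)}\le M$, it follows that
\[
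(f,\bar\pi^{M,J})-(f,\pi^{M,J})=(f,\pi^{M,J})\frac{\Delta}{\sum_i\bar w^{(i)}}\ge\kappa\,\eta^{1+\gamma}\,(f,\pi^{M,J}).
\]
By Theorem \ref{thMain}, $(f,\pi^{M,J})=(f,\pi)+O(M^{-\frac12+\epsilon})$ a.s. By the choice of $\gamma$, $M^{\frac12-\epsilon}\eta^{1+\gamma}\to\infty$. Since $(f,\pi)>0$, this proves (ii). \qed

\end{document}
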